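# WELL-POSED ELLIPTIC INVERSE PROBLEMS OF IDENTIFYING NONLINEAR PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a measurable coefficient of an elliptic equation from $L^2$ measurements of its solutions is a standard example of an ill-posed problem. We show that its ill-posedness depends on the law $\sigma$ through which the parameter enters. For diffusion and linear elasticity we give an explicit condition on $\sigma'$ and $\sigma''$, called rigidity. A parameter confined to a small neighborhood of a rigid value depends continuously in $L^2$ on the solutions for a complete family of loads, with no smoothness or compactness assumption. Where the true parameter is smooth, finitely many loads give an interior Hölder estimate, with the optimal exponent $1/2$, against all measurable competitors. This exponent fails at every non-rigid value, and on open sets of non-rigid values continuity fails too. We also obtain well-posedness on explicit ranges for three classical unknowns: the orientation of an anisotropic material; the shear modulus, at any contrast, when $\lambda$ is a known constant and Poisson's ratio is at least $1/5$; and Young's modulus in three dimensions, below an explicit contrast, when Poisson's ratio is a known constant other than $1/5$. At the ratio $1/5$ the last problem is ill-posed.

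*2020 Mathematics Subject Classification.* 35R30, 35B27, 65J20, 74G75.

*Key words and phrases.* Inverse problems, nonlinear parameters, well-posedness, elasticity imaging, homogenization.

## 1. Introduction

The coefficient of an elliptic model is often a known function of a few physical quantities, such as a porosity, a modulus or a fiber direction. One wants to recover these quantities from measured solutions. Since measurements are noisy, it matters whether a small misfit forces a small error in the parameter.

As an illustration, consider the boundary value problem of elasticity imaging,

$$-\nabla\cdot\big(\mu(\nabla u+\nabla u^T)+\lambda(\nabla\cdot u)I\big)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $\lambda$ is a known constant, and the shear modulus $\mu(x)$ is sought from measurements of $u$. One usually minimizes the output least-squares (OLS) functional, or the modified functional (MOLS) of Knowles [15] and Gockenbach and Khan [10]. Jadamba, Khan, Kahler and Sama [13] extended the MOLS to parameters that enter through a nonlinear law $\sigma$. They add a regularizer because the problem is taken to be ill-posed. They close by asking about stability under data perturbation, in the spirit of Robinson [20].

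There are good reasons to expect ill-posedness. The linearized forward map is compact into $L^2$, and oscillating coefficients can converge, in the sense of homogenization, to a coefficient that stays far from all of them [19]. Accordingly, the stability estimates known to us rest on one of two assumptions. Either both coefficients obey a priori smoothness bounds, as in [1, 7] for diffusion and [8] for (1.1), or the data error is measured in a norm that controls the strains or their derivatives [4, 5, 6]. We show that for a large class of laws, which includes (1.1), neither assumption is needed.

We use the variational setting of [13]. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, and let $u$ take values in $\mathbb R^n$. In *diffusion*, $n=1$, $Eu=\nabla u$ and $\mathbb E=\mathbb R^{1\times d}$. In *elasticity*, $n=d$, $Eu$ is the symmetric gradient and $\mathbb E$ is the space of symmetric matrices. Let $\mathbb S$ be the space of symmetric linear maps of $\mathbb E$. A *law* is a smooth map $\sigma$ from an open set $U\subset\mathbb R^m$ to the positive definite elements of $\mathbb S$. For compact $K\subset U$, the admissible set is

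$$A=A(K)=\{a:\Omega\to K\ \text{measurable}\}.$$

Given $a\in A$, the state $u=G_af\in V=H_0^1(\Omega;\mathbb R^n)$ solves

$$T(\sigma(a),u,v):=\int_\Omega\sigma(a)Eu\cdot Ev=\int_\Omega f\cdot v\quad\text{for every }v\in V. \tag{1.2}$$

We write $\|G_a-G_b\|$ for the operator norm on $L^2(\Omega)$. We call the inverse problem *well-posed on $K$* if, for all $a_\ell,b\in A$, the convergence $\|G_{a_\ell}-G_b\|\to0$ implies $\sigma(a_\ell)\to\sigma(b)$ in $L^2$. If $\sigma$ is an injective immersion on $K$, then $|\sigma(a)-\sigma(b)|$ is comparable to $|a-b|$, so this is convergence of the parameter itself.

The objective of this paper is to decide which laws give well-posed problems. The answer is governed by the rigidity condition of Definition 2.1.

- On a small neighborhood of a rigid value the problem is well-posed (Theorems 2.3 and 4.1).
- On such a neighborhood, if $b$ is smooth, then finitely many loads give, on compact sets $\omega_1\subset\Omega$,
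$$\|a-b\|_{L^2(\omega_1)}\le C\Big(\sum_{j\le N}\|G_af_j-G_bf_j\|_{L^2(\Omega)}\Big)^{1/2}\quad\text{for all }a\in A. \tag{1.3}$$
Here $N$ and $C$ depend on $b$ but not on $a$ (Theorem 4.2).
- The exponent $1/2$ cannot be improved, and it fails at every non-rigid value (Theorem 5.2). On open sets of non-rigid values the problem is ill-posed (Theorem 5.3).

For immersed laws this settles local well-posedness outside a nowhere dense set of values. Smallness of $K$ can often be dropped (Example 2.6). In particular, for $d=2,3$, problem (1.1) is well-posed on every interval $K=[\alpha,\beta]$ with $0<\alpha<\beta\le3\lambda/2$. Theorems 4.3 and 4.4 treat loads applied only at the boundary.

The mechanism is that a fine mixture of admissible materials is no longer admissible, so oscillations of the parameter remain visible at second order. The tools come from the theory of composites. The tensor in Definition 2.1 is the second-order term of Tartar's small amplitude homogenization [22]. Our calibrations are pointwise inequalities of the translation method of Murat–Tartar and Lurie–Cherkaev [17, 21], and Theorem 2.5 uses the Hashin–Shtrikman bounds [11] in this form. The special role of the Poisson ratio $1/5$ is known in effective medium theory [24], and bounds on composites have been used to estimate volume fractions from boundary data [14]. Lemma 3.2 is a dual form of the algebraic reconstruction in [6]. On the abstract side, it is known that a nonlinear problem can be well-posed while its linearization is not [9]. To our knowledge, the well-posedness of these coefficient problems, the estimate (1.3) and the classification are new.

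## 2. Rigid laws and calibrations

Let $\mathbb L$ be the space of linear maps of $\mathbb E$, with $X\cdot Y=\operatorname{tr}X^TY$ and $(e\otimes e')\cdot X=e\cdot Xe'$. For $\eta\in\mathbb R^n$ and $\xi\in\mathbb R^d$, let $\eta\odot\xi$ be the orthogonal projection of $\eta\xi^T$ onto $\mathbb E$. Thus $E(\phi v)=\phi Ev+v\odot\nabla\phi$. For $R\in\mathbb S$,

$$Re\cdot e=0\ \text{ for all }e=\eta\odot\xi\quad\Longrightarrow\quad R=0. \tag{2.1}$$

In elasticity this follows from $(\xi+\eta)\odot(\xi-\eta)=\xi\odot\xi-\eta\odot\eta$, which gives $R(\xi\odot\xi)\cdot(\eta\odot\eta)=0$ for all $\xi,\eta$.

For $\xi\ne0$, let $\Pi_\xi$ be the orthogonal projection onto $\{\eta\odot\xi:\eta\in\mathbb R^n\}$. For positive definite $q\in\mathbb S$, put $\Gamma_q(\xi)=\Pi_\xi(\Pi_\xi q\Pi_\xi)^{-1}\Pi_\xi$, the inverse being taken on that subspace. Then $\Gamma_qq\Pi_\xi=\Pi_\xi$ and $\Gamma_qq\Gamma_q=\Gamma_q$. Define

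$$S_b(h,\xi)=\sigma''(b)(h,h)-2\,(\sigma'(b)h)\,\Gamma_{\sigma(b)}(\xi)\,(\sigma'(b)h).$$

**Definition 2.1.** Let $\sigma'(b)$ be injective. The value $b$ is *rigid* if there is $M\in\mathbb S$, orthogonal to the range of $\sigma'(b)$, such that $M\cdot S_b(h,\xi)>0$ for all unit vectors $h\in\mathbb R^m$ and $\xi\in\mathbb R^d$. Otherwise $b$ is *flexible*.

The rigid values form an open set, by continuity. Stability will be deduced from an algebraic inequality, which involves the closed cone

$$\Lambda=\{(X,Y)\in\mathbb L^2:\ \Pi_\xi X=X\text{ and }\Pi_\xi Y=0\text{ for some }\xi\ne0\}.$$

Note that $Y^TX=0$ on $\Lambda$.

**Definition 2.2.** The law is *calibrated on $K$* if there are tensors $M_b\in\mathbb S$, smooth in $b$ near $K$, and quadratic forms $Q_b$ on $\mathbb L^2$, continuous in $b\in K$ and nonnegative on $\Lambda$, with the following property. For all $a,b\in K$ and $X\in\mathbb L$, setting $Y=\sigma(a)(I+X)-\sigma(b)$, we have

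$$|\sigma(a)-\sigma(b)|^2+Q_b(X,Y)\le M_b\cdot\big(Y-\sigma(b)X\big). \tag{2.2}$$

After rescaling $M_b$ and $Q_b$, it suffices to have (2.2) with a positive constant in front of the first term. With $\Delta=\sigma(a)-\sigma(b)$ and $Y$ as above, we have $Y=\Delta+\sigma(a)X$ and

$$\tau:=Y-\sigma(b)X=\Delta(I+X)=\Delta-X^T\sigma(a)X+Y^TX. \tag{2.3}$$

Our first result produces calibrations from rigidity.

**Theorem 2.3.** *If $b_0$ is rigid, then $\sigma$ is calibrated on every sufficiently small closed ball centered at $b_0$.*

*Proof.* Let $q_0,\sigma',\sigma''$ denote the values at $b_0$. Take $M$ from Definition 2.1, and let $L:\mathbb L\to\mathbb R^m$ be a left inverse of $\sigma'$. For $(X,Y)\in\mathbb L^2$, put $\tau_0=Y-q_0X$ and $\tilde h=L\tau_0$, and define

$$Q^0=\tfrac12M\cdot\sigma''(\tilde h,\tilde h)+M\cdot\big((\sigma'\tilde h)X\big),\qquad Q^1=|\tau_0-\sigma'\tilde h|^2.$$

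On $\Lambda$ we have $X=-\Gamma_{q_0}(\xi)\tau_0$. At a nonzero point of $\Lambda$ where $Q^1=0$, it follows that $\tilde h\ne0$ and $Q^0=\frac12M\cdot S_{b_0}(\tilde h,\xi)>0$. By compactness of the unit sphere of $\Lambda$, there are $c,C_1>0$ such that

$$Q:=Q^0+C_1Q^1-2c\,(|X|^2+|Y|^2)\ge0\quad\text{on }\Lambda.$$

Let $M_b$ be the projection of $M$ onto the orthogonal complement of the range of $\sigma'(b)$. Take $a,b$ within distance $r$ of $b_0$, and let $Y$ be as in Definition 2.2. Put $h=a-b$ and $t=|X|+|Y|$. For small $r$ we have $|h|\le C|\Delta|\le Ct$, and

$$\tau_0=\Delta+(\sigma(a)-q_0)X=\sigma'h+O(rt).$$

Hence $\tilde h=h+O(rt)$ and $Q^1=O(r^2t^2)$. Since $M_b\cdot\sigma'(b)h=0$, Taylor's formula gives

$$M_b\cdot\tau=M_b\cdot\Delta+M_b\cdot(\Delta X)=Q^0+O(rt^2).$$

For small $r$ this is at least $Q+c(|X|^2+|Y|^2)\ge Q+c'|\Delta|^2$. □

The next two results need no smallness. The first is a strict convexity argument of the type in [23].

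**Proposition 2.4.** *If $|\sigma(a)|$ is constant on $K$, then $\sigma$ is calibrated on $K$.*

*Proof.* Take $M_b=-2\sigma(b)$ and $Q_b=M_b\cdot Y^TX$. Then $M_b\cdot\Delta=|\Delta|^2$ and $M_b\cdot X^T\sigma(a)X\le0$, so (2.3) gives (2.2). □

We now turn to isotropic elasticity with a scalar parameter. Let $P_1$ and $P_2$ be the projections of $\mathbb E$ onto the multiples of the identity and onto the trace-free matrices. Denote their ranks by $d_1$ and $d_2$. With Lamé moduli $\lambda(a)$ and $\mu(a)$,

$$\sigma(a)=k_1(a)P_1+k_2(a)P_2,\qquad k_1=d\lambda+2\mu,\quad k_2=2\mu.$$

For unit $\xi$, the map $\Gamma_\sigma(\xi)$ has eigenvalue $1/(\lambda+2\mu)$ on $\xi\odot\xi$, and eigenvalue $1/(2\mu)$ on $\eta\odot\xi$ for $\eta\perp\xi$. Therefore $P_l\cdot\Gamma_\sigma(\xi)=d_l/(k_l+t_l)$ for every $\xi$, where

$$t_1=2(d-1)\mu,\qquad t_2=\mu\,\frac{d^2\lambda+2(d^2-2)\mu}{d\lambda+2(d+1)\mu}$$

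are positive. Set

$$\rho_l(a,c)=\frac{k_l''(a)}{k_l'(a)}-\frac{2k_l'(a)}{k_l(a)+t_l(c)}.$$

**Theorem 2.5.** *Assume that $k_1',k_2'>0$ on $[\alpha,\beta]$.*

(a) *A value $b\in[\alpha,\beta]$ is rigid if and only if $\rho_1(b,b)\ne\rho_2(b,b)$.*

(b) *Suppose that, for some ordering $\{i,j\}=\{1,2\}$, we have $\rho_i(a,\alpha)>\rho_j(a,\beta)$ for all $a\in[\alpha,\beta]$. Then $\sigma$ is calibrated on $[\alpha,\beta]$.*

*Proof.* (a) The mean of $S_b(1,\xi)$ over the unit sphere is $\bar S=\sum_lk_l'(b)\rho_l(b,b)P_l$. If $\bar S$ is a multiple of $\sigma'(b)$, no $M$ as in Definition 2.1 exists. Otherwise there is an isotropic $M\perp\sigma'(b)$ with $M\cdot\bar S>0$, and $M\cdot S_b(1,\xi)$ does not depend on $\xi$.

(b) Put $q_-=\sigma(\alpha)$, $q_+=\sigma(\beta)$, $t_-=t_i(\alpha)$ and $t_+=t_j(\beta)$. Decompose

$$XP_l=x_lP_l+X_l,\qquad YP_l=y_lP_l+Y_l,\qquad X_l,Y_l\perp P_l.$$

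Left multiplication by an isotropic tensor preserves both $\mathbb RP_l$ and its orthogonal complement. Define

$$\begin{aligned}Q^-&=d_i^{-1}\big(X_i\cdot q_-X_i-X_i\cdot Y_i\big)-x_iy_i-t_-x_i^2,\\ Q^+&=d_j^{-1}\big(Y_j\cdot q_+^{-1}Y_j-X_j\cdot Y_j\big)-x_jy_j-y_j^2/t_+.\end{aligned}$$

We first show that both forms are nonnegative on $\Lambda$. There $d_lx_ly_l+X_l\cdot Y_l=0$. With $\Gamma=\Gamma_{q_-}(\xi)$ we have $d_ix_i=\Gamma P_i\cdot q_-XP_i$. The Cauchy–Schwarz inequality in the product defined by $q_-$ gives

$$x_i^2\le\frac{k_i(\alpha)x_i^2+d_i^{-1}X_i\cdot q_-X_i}{k_i(\alpha)+t_-},$$

which is $Q^-\ge0$. Next let $\Gamma^*=q_+-q_+\Gamma_{q_+}(\xi)q_+$. Then $\Gamma^*q_+^{-1}Y=Y$ and $\Gamma^*q_+^{-1}\Gamma^*=\Gamma^*$. The same argument, in the product defined by $q_+^{-1}$, gives

$$y_j^2\le\frac{k_j(\beta)t_+}{k_j(\beta)+t_+}\Big(\frac{y_j^2}{k_j(\beta)}+d_j^{-1}Y_j\cdot q_+^{-1}Y_j\Big),$$

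which is $Q^+\ge0$.

Now let $Y=\sigma(a)(I+X)-\sigma(b)$, and put $h_l=k_l(a)-k_l(b)$. Then

$$Y_l=\sigma(a)X_l,\qquad y_l=h_l+k_l(a)x_l,\qquad\tau_l:=d_l^{-1}P_l\cdot\tau=y_l-k_l(b)x_l.$$

Since $q_-\le\sigma(a)\le q_+$, the first term in each of $Q^\pm$ is nonpositive. Completing squares, we obtain

$$\begin{aligned}\tau_i-Q^-&\ge h_i+2h_ix_i+(k_i(a)+t_-)x_i^2\ \ge\ h_i\,\frac{k_i(b)+t_-}{k_i(a)+t_-},\\ \tau_j+Q^+&\le\frac{h_j(k_j(b)+2y_j)}{k_j(a)}-\Big(\frac1{k_j(a)}+\frac1{t_+}\Big)y_j^2\ \le\ h_j\,\frac{k_j(b)+t_+}{k_j(a)+t_+}.\end{aligned}$$

With $\varphi=-1/(k_i+t_-)$ and $\psi=-1/(k_j+t_+)$, these inequalities combine to

$$\frac{\tau_i-Q^-}{k_i'(b)}-\frac{\tau_j+Q^+}{k_j'(b)}\ge\int_b^a\Big(\frac{\varphi'(s)}{\varphi'(b)}-\frac{\psi'(s)}{\psi'(b)}\Big)ds.$$

The integral is at least $c|a-b|^2$, because $(\log\varphi')'=\rho_i(\cdot,\alpha)>\rho_j(\cdot,\beta)=(\log\psi')'$. We may therefore take

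$$M_b=\frac{P_i}{d_ik_i'(b)}-\frac{P_j}{d_jk_j'(b)},\qquad Q_b=\frac{Q^-}{k_i'(b)}+\frac{Q^+}{k_j'(b)}.\qquad\square$$

**Example 2.6.** (a) *Shear modulus.* Let $\lambda>0$ be constant and $\mu=a$. For $i=1$, the condition of Theorem 2.5(b) reads $d\lambda+2(d-1)\alpha>t_2(\beta)$. With $x=\lambda/\beta$, the inequality $t_2(\beta)\le d\lambda$ is equivalent to $d^2x^2+d(d+2)x\ge2(d^2-2)$. For $d=2,3$ this holds when $x\ge2/3$. Thus (1.1) is calibrated on $[\alpha,\beta]$ for every $\alpha>0$, provided that $\beta\le3\lambda/2$. This proviso says that Poisson's ratio $\nu=\lambda/(2\lambda+2\mu)$ is at least $1/5$.

(b) *Young's modulus.* Let $d=3$ and $\sigma(a)=aC_\nu$, where $C_\nu$ is isotropic with Poisson ratio $\nu\in(-1,1/2)$. Then $\rho_l(a,c)=-2/(a+c\,c_l)$, with $c_1=2(1-2\nu)/(1+\nu)$ and $c_2=(7-5\nu)/(8-10\nu)$. The law is calibrated on $[\alpha,\beta]$ if

$$\frac\beta\alpha<\max\{\Theta,\Theta^{-1}\},\qquad\Theta=\frac{(7-5\nu)(1+\nu)}{4(4-5\nu)(1-2\nu)}.$$

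For $\nu=0.49$, a contrast of $54$ is allowed. We have $\Theta=1$ only for $\nu=1/5$, and then every value is flexible. The laws $a^3C_\nu$ and $a^{-1}C_\nu$ are reparametrizations of this one.

(c) *Orientation.* Let $K=SO(d)$, and let $\sigma(a)$ be a fixed conductivity or elasticity tensor rotated by $a$. Proposition 2.4 applies, whatever the anisotropy.

(d) *Flexible laws.* Consider scalar diffusion, $\sigma(a)=s(a)I$ with $s'\neq0$, or isotropic elasticity with both moduli free. The mean of $S_b(h,\xi)$ over $\xi$ is isotropic, so it lies in the range of $\sigma'(b)$. Every value is flexible. The three numerical examples of [13] are of this kind.

## 3. A local stability estimate

In this section no boundary conditions are imposed. Let $\omega\subset\mathbb R^d$ be bounded and open, let $D\subset\omega$ be open, and let $z_1,\dots,z_N\in C^\infty(\omega;\mathbb R^n)$. We make two assumptions.

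**(H1)** The strains $Ez_j(x)$ span $\mathbb E$ at every $x\in\omega$.

**(H2)** For every compact $\omega_1\subset\omega$ there are a compact $\omega_2\subset\omega$ and a constant $C$ with the following property. For every smooth $\Phi:\omega\to\mathbb S$ supported in $\omega_1$, there are fields $p_j$ supported in $\omega_2$ with

$$\|p_j\|_{C^2}\le C\|\Phi\|_{C^3},\qquad\Phi=\operatorname{sym}\sum_jEp_j\otimes Ez_j\ \text{ on }D.$$

The following estimate is the main step of the paper.

**Theorem 3.1.** *Let $\sigma$ be calibrated on $K$, let $b:\omega\to K$ be smooth, and assume* (H1) *and* (H2). *For every compact $\omega_1\subset\omega$ there is $C$ such that*

$$\|\sigma(a)-\sigma(b)\|_{L^2(\omega_1)}^2\le C\sum_j\|u_j-z_j\|_{L^2(\omega)}$$

*whenever $a:\omega\to K$ is measurable, $a=b$ outside $D$, and $u_j\in H^1_{\rm loc}(\omega)$ satisfy*

$$\nabla\cdot\big(\sigma(a)Eu_j-\sigma(b)Ez_j\big)=0\quad\text{in }\omega.$$

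*For fixed $z_j$, one constant $C$ serves for all constant $b\in K$.*

*Proof.* Put $q=\sigma(a)$, $\bar q=\sigma(b)$, $\Delta=q-\bar q$ and $w_j=u_j-z_j$. The fields $s_j=qEw_j+\Delta Ez_j$ are divergence free. Since $\Delta$ is bounded, we may assume that $\sum_j\|w_j\|_{L^2(\omega)}\le\delta$ with $0<\delta\le1$, and prove the bound $C\delta$.

By (H1) there are smooth $\zeta_j$ with $\sum_jEz_j\otimes\zeta_j=I$. Define

$$X=\sum_jEw_j\otimes\zeta_j,\qquad Y=\sum_js_j\otimes\zeta_j,\qquad\tau=Y-\bar qX.$$

Then $Y=q(I+X)-\bar q$, so (2.2) and (2.3) hold almost everywhere.

We say that a field is $O(t)$ if its $L^2$ norm on each compact subset of $\omega$ is at most $Ct$, with $C$ independent of $a$, $u_j$ and $\delta$. Let $\theta=1/(2d+10)$. We shall prove, for $0\le\gamma\le1/2$, that

$$\Delta=O(\delta^\gamma)\quad\Longrightarrow\quad\Delta=O\big(\delta^{\min\{1/2,\ \gamma+\theta/2\}}\big). \tag{3.1}$$

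The hypothesis holds for $\gamma=0$, so finitely many applications of (3.1) give the estimate. Assume then that $\Delta=O(\delta^\gamma)$. All test functions below are supported in an arbitrary but fixed compact set.

*Step 1: energy bounds.* Testing $\nabla\cdot s_j=0$ with $\chi^2w_j$ gives

$$\|\chi Ew_j\|_{L^2}\le C\big(\|\chi\Delta Ez_j\|_{L^2}+\||\nabla\chi|\,w_j\|_{L^2}\big), \tag{3.2}$$

where $C$ does not depend on the cutoff $\chi$. Hence $Ew_j$, $s_j$, $X$ and $Y$ are $O(\delta^\gamma)$. Testing with $\phi w_j$ gives

$$\Big|\int\phi\,s_i\cdot Ew_j\Big|=\Big|\int s_i\cdot(w_j\odot\nabla\phi)\Big|\le C\delta^{1+\gamma}\|\phi\|_{C^1}. \tag{3.3}$$

*Step 2: one matrix field describes all the experiments.* Let $r_j=Ew_j-XEz_j$. Then $qr_j=s_j-YEz_j$. So $r_j$ is a combination of the $Ew_i$ with fixed smooth coefficients, and $qr_j$ is a combination of the $s_i$ with the same coefficients. Applying (3.3) to $\int\chi^2qr_j\cdot r_j$ yields

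$$r_j=O(\delta^{(1+\gamma)/2}).$$

*Step 3: weak smallness.* Put $\delta_1=\delta+\delta^{(1+3\gamma)/2}$. We claim that, for smooth $\mathbb L$-valued $\Phi$,

$$\Big|\int\Phi\cdot\tau\Big|+\Big|\int\Phi\cdot Y\Big|\le C\delta_1\|\Phi\|_{C^3}. \tag{3.4}$$

By (2.3), $\tau-Y^TX$ is symmetric. Hence (3.3) gives $|\int\Phi\cdot\tau|\le C\delta\|\Phi\|_{C^1}$ for antisymmetric $\Phi$ of class $C^1$.

For symmetric $\Phi$, take $p_j$ from (H2) and set $\Psi=\sum_jEp_j\otimes Ez_j$. Since $\tau=0$ outside $D$, the integrals $\int\Phi\cdot\tau$ and $\int\Psi\cdot\tau$ differ only by the contribution of the antisymmetric part of $\Psi$, which we have just bounded. Moreover $\tau Ez_j=s_j-\bar qEw_j-\Delta r_j$, and therefore

$$\int\Psi\cdot\tau=\sum_j\int\Big(w_j\cdot\nabla\cdot(\bar qEp_j)-Ep_j\cdot\Delta r_j\Big).$$

By Step 2, this is at most $C\delta_1\|\Phi\|_{C^3}$ in absolute value. Finally, integration by parts gives $|\int\Phi\cdot\bar qX|\le C\delta\|\Phi\|_{C^1}$. This proves (3.4). Since $\gamma\le1/2$, we also have

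$$\delta_1\le2\delta^{\gamma+1/2},\qquad\delta_1\le\delta+\delta^{2\gamma+\theta}. \tag{3.5}$$

*Step 4: the calibration.* Fix $x_0\in\omega$. Let $\chi$ equal $1$ near $x_0$ and be supported in a small ball on which $|Q_{b(x)}-Q_{b(x_0)}|\le\varepsilon$. By (3.2),

$$\|(\chi X,\chi Y)\|_{L^2}\le C_0\|\chi\Delta\|_{L^2}+C\delta,$$

where $C_0$ stays fixed as the ball shrinks. We may thus assume that $4\varepsilon C_0^2\le1$.

For $e\in\mathbb E$, the field $\chi Xe$ differs by $O(\delta)$ from the strain of the compactly supported field $\sum_j\chi(\zeta_j\cdot e)w_j$. Taking Fourier transforms,

$$\|(I-\Pi_\xi)\widehat{\chi X}\|_{L^2}\le C\delta.$$

Next, $\nabla\cdot(\chi Ye)=\sum_js_j\nabla(\chi\,\zeta_j\cdot e)=O(\delta^\gamma)$. By (3.4) and Sobolev embedding, $\|\chi Y\|_{H^{-d-4}}\le C\delta_1$. We use the first bound for $|\xi|>\delta^{-\theta}$, together with the inequality $|\xi||\Pi_\xi s|\le\sqrt2\,|s\xi|$ for $s\in\mathbb E$. We use the second for $|\xi|\le\delta^{-\theta}$. In view of (3.5),

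$$\|\Pi_\xi\widehat{\chi Y}\|_{L^2}\le C\big(\delta^{\gamma+\theta}+\delta^{-(d+4)\theta}\delta_1\big)\le C\delta^{\gamma+\theta}.$$

The real and imaginary parts of $\big(\Pi_\xi\widehat{\chi X},(I-\Pi_\xi)\widehat{\chi Y}\big)$ lie in $\Lambda$. Plancherel's theorem therefore gives

$$\int Q_{b(x_0)}(\chi X,\chi Y)\ge-C\delta^{2\gamma+\theta}.$$

Now multiply (2.2) by $\chi^2$, integrate, and apply (3.4) to $\Phi=\chi^2M_{b(x)}$. We obtain

$$\|\chi\Delta\|_{L^2}^2\le C\delta_1+C\delta^{2\gamma+\theta}+2\varepsilon C_0^2\|\chi\Delta\|_{L^2}^2+C\delta^2.$$

Hence $\|\chi\Delta\|_{L^2}^2\le C(\delta+\delta^{2\gamma+\theta})$, and a finite covering proves (3.1).

For constant $b$, the constants depend on $b$ only through bounds on $\sigma(b)^{\pm1}$, $M_b$ and $Q_b$. These bounds are uniform on $K$. □

We next verify the hypotheses. Call $(Ev(x),\nabla Ev(x))$ the *jet* of $v$ at $x$, and let $\mathcal J$ be the finite-dimensional space of all jets. Let $\mathcal J_x$ be the subspace defined by $\nabla\cdot(\sigma(b)Ev)(x)=0$. By ellipticity, it has codimension $n$ and its first component takes all values in $\mathbb E$.

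**Lemma 3.2.** (a) *If the jets of the $z_j$ span $\mathcal J$ at every point of $\omega$, then* (H1) *and* (H2) *hold with $D=\omega$.*

(b) *Consider diffusion or isotropic elasticity, and let $\bar\Omega\subset\omega$. Suppose that $\nabla\cdot(\sigma(b)Ez_j)=0$ in $\Omega$, and that the jets span $\mathcal J_x$ at every $x\in\bar\Omega$. Then, after shrinking $\omega$ to a smaller neighborhood of $\bar\Omega$,* (H1) *and* (H2) *hold with $D=\Omega$.*

*Proof.* (H1) is clear. It implies that the spaces

$$\mathcal P_x=\Big\{p\in(\mathbb R^n)^N:\ \sum_jp_j\otimes Ez_j(x)=0\Big\}$$

form a smooth vector bundle. For a smooth section $p$, differentiating the constraint gives

$$\operatorname{sym}\sum_jEp_j\otimes Ez_j=-\operatorname{sym}\sum_{j,l}(p_j\odot\mathbf e_l)\otimes\partial_lEz_j=:B_xp.$$

The right side contains no derivative of $p$. The space $\mathcal P_x$ is spanned by the elements $p_j=c_j\eta$ for which $v=\sum_jc_jz_j$ satisfies $Ev(x)=0$. For such an element and a constant $R\in\mathbb S$,

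$$R\cdot B_xp=-\eta\cdot\nabla\cdot(REv)(x). \tag{3.6}$$

(a) Let $R$ be orthogonal to the range of $B_x$. Choose $v$ with the jet of $\frac12(\xi\cdot(y-x))^2\eta$ at $y=x$. Then (3.6) gives $R(\eta\odot\xi)\cdot(\eta\odot\xi)=0$, so $R=0$ by (2.1). Thus $B_x$ is onto and has a smooth right inverse. Applying this inverse to $\Phi(x)$ gives (H2).

(b) Put $q_x=\sigma(b(x))$. By (3.6), $R$ is orthogonal to the range of $B_x$ exactly when $\nabla\cdot(REv)=0$ for all homogeneous quadratics $v$ with $\nabla\cdot(q_xEv)=0$. In that case there is an $n\times n$ matrix $L$ such that $\nabla\cdot(REv)=L\,\nabla\cdot(q_xEv)$ for all homogeneous quadratics. In terms of the symmetric matrices defined by $R[\xi]\eta=(R(\eta\odot\xi))\xi$, this reads $R[\xi]=Lq_x[\xi]$.

We claim that $L$ is scalar. This is trivial for $n=1$. In isotropic elasticity, $q_x[\xi]=\mu|\xi|^2I+(\lambda+\mu)\xi\xi^T$ with $\lambda+\mu>0$. Summing over an orthonormal basis shows that $L$ is symmetric. Then $L\xi\xi^T$ is symmetric for every $\xi$, so $L$ is scalar. By (2.1), $R$ is a multiple of $q_x$. Hence the range of $B_x$ is $q_x^\perp$, and $B_x$ has a right inverse on it that is smooth on $\bar\Omega$.

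Given $\Phi$, let $F$ be a primitive of $\Phi\cdot q_x$ in the variable $x_1$, obtained by integrating from $-\infty$. Let $\eta_1$ be the first basis vector of $\mathbb R^n$, and choose smooth $c_j$ with $\sum_jc_j\,q_xEz_j=\eta_1\odot\mathbf e_1$. Put $p_j^0=Fc_j\eta_1$. The fields $q_xEz_j$ are divergence free in $\Omega$, so

$$q_x\cdot\sum_jEp_j^0\otimes Ez_j=\nabla\cdot\sum_j(q_xEz_j)^Tp_j^0=\partial_1F=\Phi\cdot q_x.$$

The remainder $\Phi-\operatorname{sym}\sum_jEp_j^0\otimes Ez_j$ therefore lies in the range of $B_x$, and we represent it as in (a). The resulting fields satisfy $\|p_j\|_{C^2(\bar\Omega)}\le C\|\Phi\|_{C^3}$. We extend them to $\omega$ with support in a fixed compact set. □

## 4. Well-posedness of the inverse problem

Throughout this section, $\sigma$ is calibrated on $K$. We call smooth loads $f_1,f_2,\dots$ *complete* if their span is dense in $C^\infty(\bar\Omega;\mathbb R^n)$. The monomial fields are an example.

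The operators $G_a:H^{-1}\to V$ are uniformly bounded, and $L^2$ embeds compactly in $H^{-1}$. Hence, for complete loads, $\|G_{a_\ell}-G_b\|\to0$ if and only if $G_{a_\ell}f_j\to G_bf_j$ in $L^2$ for every $j$. By the energy estimate and dominated convergence, this holds whenever $\sigma(a_\ell)\to\sigma(b)$ in $L^2$. We now prove the converse. Put

$$\varpi_b(r)=\sup_{|y|\le r}\|\sigma(b(\cdot+y))-\sigma(b)\|_{L^2(\Omega\cap(\Omega-y))}.$$

**Theorem 4.1.** *There is $C=C(\Omega,\sigma,K)$ such that, for all $a,b\in A$ and $0<r\le1$,*

$$\|\sigma(a)-\sigma(b)\|_{L^2(\Omega)}^2\le C\big(\varpi_b(r)+r+r^{-2}\|G_a-G_b\|\big). \tag{4.1}$$

*Consequently the inverse problem is well-posed on $K$. If $b$ has bounded variation, then $\|\sigma(a)-\sigma(b)\|_{L^2}\le C_b\|G_a-G_b\|^{1/10}$.*

*Proof.* Let the $z_j$ be a basis of the polynomial fields of degree at most two. Let $\chi\in C_c^\infty(B_1)$ equal $1$ on $B_{1/2}$. Fix $x_0$ with $\operatorname{dist}(x_0,\partial\Omega)>r$, and put

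$$q_0=\sigma(b(x_0)),\qquad z_j^r(x)=r(\chi z_j)\Big(\frac{x-x_0}r\Big),\qquad f_j=-\nabla\cdot(q_0Ez_j^r).$$

Also set $o(x_0)=r^{-d/2}\|\sigma(b)-q_0\|_{L^2(B_r(x_0))}$, which is bounded. We have $\|f_j\|_{L^2}\le Cr^{d/2-1}$. The energy estimate and Korn's inequality give

$$\|\nabla(G_bf_j-z_j^r)\|_{L^2}\le Cr^{d/2}o(x_0).$$

By Poincaré's inequality, there are constant vectors $c_j$ such that $u_j=G_af_j-c_j$ satisfies

$$r^{-1-d/2}\|u_j-z_j^r\|_{L^2(B_{r/2}(x_0))}\le C\big(o(x_0)+r^{-2}\|G_a-G_b\|\big).$$

Moreover $\nabla\cdot(\sigma(a)Eu_j-q_0Ez_j^r)=0$. Rescale $B_{r/2}(x_0)$ to $B_{1/2}$, and apply Theorem 3.1 and Lemma 3.2(a) with the constant parameter $b(x_0)$. With the triangle inequality, this gives

$$r^{-d}\int_{B_{r/4}(x_0)}|\sigma(a)-\sigma(b)|^2\le C\big(o(x_0)+r^{-2}\|G_a-G_b\|\big).$$

Integrate in $x_0$, and note that $\int o(x_0)\,dx_0\le C\varpi_b(r)$. This bounds the integral of $|\sigma(a)-\sigma(b)|^2$ over the points at distance more than $2r$ from $\partial\Omega$. The remaining layer contributes at most $Cr$, which proves (4.1).

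Since $\varpi_b(r)\to0$ for every measurable $b$, well-posedness follows. For $b$ of bounded variation we have $\varpi_b(r)\le C_br^{1/2}$, and we take $r$ comparable to $\|G_a-G_b\|^{2/5}$. □

Where the true parameter is smooth, finitely many experiments suffice and the exponent improves.

**Theorem 4.2.** *Let the loads $f_j$ be complete. Let $b\in A$ be smooth in an open set $\omega\subset\Omega$, and let $\omega_1\subset\omega$ be compact. Then there are $N$ and $C$ such that*

$$\|\sigma(a)-\sigma(b)\|_{L^2(\omega_1)}^2\le C\sum_{j\le N}\|G_af_j-G_bf_j\|_{L^2(\omega)}\quad\text{for every }a\in A.$$

*Proof.* Put $z_j=G_bf_j$, and fix $x\in\omega_1$. Every jet at $x$ is that of some $v\in C_c^\infty(\omega)$, and $v=G_bf$ for a smooth $f$. Approximate $f$ by combinations of the $f_j$. By interior regularity, the jets of the $z_j$ span a dense subspace of $\mathcal J$, and hence all of it. Spanning is an open condition in $x$. By compactness, finitely many $z_j$ have spanning jets on a neighborhood of $\omega_1$. Apply Lemma 3.2(a) and Theorem 3.1 on that neighborhood. □

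In imaging, the loads often act only on the boundary. Let $\mathcal R$ be the kernel of $E$. Let $g_1,g_2,\dots$ span a dense subspace of the smooth boundary fields that annihilate $\mathcal R$. Denote by $u_j(a)\in H^1(\Omega)$ the field, orthogonal to $\mathcal R$ in $L^2$, that satisfies $T(\sigma(a),u_j(a),v)=\int_{\partial\Omega}g_j\cdot v$ for all $v\in H^1(\Omega)$.

**Theorem 4.3.** *Consider diffusion or isotropic elasticity, and let $b$ be a smooth $K$-valued map on a neighborhood of $\bar\Omega$. There are $N$, $C$ and $C'$ such that, for every $a\in A$ and with $w_j=u_j(a)-u_j(b)$,*

$$\|\sigma(a)-\sigma(b)\|_{L^2(\Omega)}^2\le C\sum_{j\le N}\big(\|w_j\|_{L^2(\Omega)}+\|w_j\|_{H^{1/2}(\partial\Omega)}\big)\le C'\sum_{j\le N}\|w_j\|_{L^2(\Omega)}^{1/3}.$$

*Proof.* Put $z_j=u_j(b)$, and fix $x\in\bar\Omega$. On a small ball $B$ centered at $x$, solve $\nabla\cdot(\sigma(b)Ev)=0$ with polynomial boundary values of degree at most two that satisfy the equation frozen at $x$. After rescaling, these solutions converge to the polynomials in $C^2$ near the center as $B$ shrinks. So for small $B$ their jets span a space of dimension at least $\dim\mathcal J-n$, which must be $\mathcal J_x$.

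The operator has the unique continuation property. This is classical for diffusion, and it is proved in [2] for isotropic elasticity with $C^{1,1}$ moduli. By the Runge theorem [16], solutions in $B$ are then $L^2(B)$-limits of solutions in a fixed smooth domain containing $\bar\Omega$. By interior regularity, the jets of these global solutions also span $\mathcal J_x$.

Approximate their tractions on $\partial\Omega$ by combinations of the $g_j$, and use regularity up to the boundary. We find that the jets of the $z_j$ span $\mathcal J_x$. By compactness, finitely many of them do so at every $x\in\bar\Omega$. Extend these $z_j$ smoothly. Then Lemma 3.2(b) applies on some $\omega\supset\bar\Omega$.

Set $a=b$ outside $\Omega$, and extend $w_j$ so that $\|w_j\|_{H^1(\omega\setminus\bar\Omega)}\le C\|w_j\|_{H^{1/2}(\partial\Omega)}$. The field $s_j=\sigma(a)E(z_j+w_j)-\sigma(b)Ez_j$ satisfies $\int_\Omega s_j\cdot Ev=0$ for all $v\in H^1(\Omega)$. Consequently

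$$\|\nabla\cdot s_j\|_{H^{-1}(\omega)}\le C\|w_j\|_{H^{1/2}(\partial\Omega)}.$$

Adding to $w_j$ an element of $H_0^1(\omega)$ of this size makes $s_j$ divergence free. Theorem 3.1 with $\omega_1=\bar\Omega$ gives the first inequality.

For the second, return to the original $w_j$ and let $\delta=\|w_j\|_{L^2(\Omega)}$, which is bounded independently of $a$. Inequality (3.2) holds on $\Omega$ even for cutoffs that do not vanish on $\partial\Omega$. Take $\chi=1$ on $\partial\Omega$, supported in a layer of width $r$, with $|\nabla\chi|\le C/r$. Korn's inequality gives $\|\chi w_j\|_{H^1}\le C(r^{1/2}+\delta/r)$. Choose $r$ comparable to $\delta^{2/3}$ and apply the trace theorem. □

For a homogeneous body, no interior data are needed. A related problem, with boundary work and one volume integral as data, is studied in [25].

**Theorem 4.4.** *Let $b\in K$ be constant, and let the $z_j$ be linear fields whose strains form an orthonormal basis of $\mathbb E$. For $a\in A$, let $u_j$ solve $\nabla\cdot(\sigma(a)Eu_j)=0$ in $\Omega$, with $u_j=z_j$ on $\partial\Omega$. Then, with $\mathbf n$ the outer normal and $C$ independent of $a$,*

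$$\|\sigma(a)-\sigma(b)\|_{L^2(\Omega)}^2\le C\sum_j\|(\sigma(a)Eu_j-\sigma(b)Ez_j)\mathbf n\|_{H^{-1/2}(\partial\Omega)}.$$

*Proof.* Let $\delta$ be the sum on the right. Define $w_j$, $s_j$, $X$ and $Y$ as in Theorem 3.1, with $\zeta_j=Ez_j$. These fields are bounded in $L^2$, and $\delta$ is bounded, independently of $a$.

The functional $v\mapsto\int s_j\cdot Ev$ on $H^1(\Omega)$ has norm at most $C\delta$ and vanishes on $\mathcal R$. By Korn's inequality it equals $\int s_j'\cdot Ev$ for some $s_j'$ with $\|s_j'\|_{L^2}\le C\delta$. Put $Y'=\sum_js_j'\otimes\zeta_j$.

After extension by zero, $w_j\in H^1(\mathbb R^d)$ and $s_j-s_j'$ is divergence free. Plancherel's theorem gives $\int Q_b(X,Y-Y')\ge0$, and hence $\int Q_b(X,Y)\ge-C\delta$. Also $\int X=0$ and $\int Y=\int Y'$. Integrating (2.2) completes the proof. □

## 5. Ill-posedness for flexible laws

We now show that rigidity is the right condition. Write $G[q]$ for the solution operator of (1.2) with a general tensor field $q$. A function is called piecewise constant if it is constant on each of finitely many disjoint open sets that cover $\Omega$ up to a null set.

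We use two standard facts from homogenization [3, Chapters 1 and 2]. First, alternating layers of $q+R$ and $q-R$, of equal thickness and with normal $\xi$, H-converge as the thickness tends to zero to

$$q-R\,\Gamma_q(\xi)\,R. \tag{5.1}$$

Second, H-convergence is local, so different laminates may be used on different pieces. H-convergence implies weak convergence of the states in $V$. As in Section 4, it therefore implies norm convergence of the operators $G[\cdot]$ on $L^2$.

**Lemma 5.1.** *Let $K_1\subset U$ be a compact set of flexible values. There are $C_1,\varepsilon_0>0$ with the following property. Let $a$ be piecewise constant with values in $K_1$, let $O$ be a union of its pieces, and let $0<\varepsilon<\varepsilon_0$. Then there are piecewise constant $a_\ell$, equal to $a$ outside $O$, such that on $O$*

$$a_\ell=a-\tfrac12\varepsilon^2g+\varepsilon h_\ell,\qquad|g|\le C_1,\qquad|h_\ell|=1,\qquad h_\ell\rightharpoonup0\text{ in }L^2,$$

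*where $g$ does not depend on $\ell$, and*

$$\limsup_\ell\|G_{a_\ell}-G_a\|\le C_1\varepsilon^3.$$

*Proof.* Let $b\in K_1$. By the separation theorem, the convex hull of the compact set $\{S_b(h,\xi):|h|=|\xi|=1\}$ meets the range of $\sigma'(b)$. So there are finitely many weights $\vartheta_i>0$ with sum one, unit vectors $h_i$ and $\xi_i$, and a vector $g$, such that

$$\sum_i\vartheta_iS_b(h_i,\xi_i)=\sigma'(b)g.$$

The vector $g$ is bounded uniformly on $K_1$. Laminate the two values $b-\frac12\varepsilon^2g\pm\varepsilon h_i$ with normal $\xi_i$. By (5.1), the effective tensor is

$$q_i=\sigma(b)+\tfrac12\varepsilon^2\big(S_b(h_i,\xi_i)-\sigma'(b)g\big)+O(\varepsilon^3).$$

Thus $q_i=\sigma(b)+O(\varepsilon^2)$ and $\sum_i\vartheta_iq_i=\sigma(b)+O(\varepsilon^3)$, uniformly on $K_1$.

Cut each piece of $O$ into thin slabs, and assign the corresponding tensors $q_i$ to them periodically in the proportions $\vartheta_i$. Outside $O$ keep $\sigma(a)$. Call the resulting field $\tilde q$. For $f,f'$ in the unit ball of $L^2$, the variational equations give

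$$\int(G[\tilde q]f-G_af)\cdot f'=-\int(\tilde q-\sigma(a))\,EG_af\cdot EG_af'+O(\varepsilon^4).$$

The products $EG_af\otimes EG_af'$ form a precompact subset of $L^1$. As the slabs become thinner, $\tilde q-\sigma(a)$ converges weakly-$*$ to a field of size $O(\varepsilon^3)$. For sufficiently thin slabs we therefore have $\|G[\tilde q]-G_a\|\le C\varepsilon^3$.

Fix such slabs, and replace each $q_i$ by its laminate with layers of thickness $1/\ell$. The resulting parameters $a_\ell$ satisfy $G_{a_\ell}\to G[\tilde q]$ and have the stated form. □

This gives the exact condition for the estimate with exponent $1/2$.

**Theorem 5.2.** *Let $\sigma'(b_0)$ be injective, and let $\omega_1\subset\Omega$ be a closed ball. The following are equivalent.*

(i) *The value $b_0$ is rigid.*

(ii) *There are a closed ball $K$ centered at $b_0$ and a constant $C$ such that*
$$\|a-b_0\|_{L^2(\omega_1)}\le C\|G_a-G_{b_0}\|^{1/2}\quad\text{for all }a\in A(K).$$

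*If $b_0$ is flexible, no exponent greater than $1/3$ is possible in* (ii). *For no law is an exponent greater than $1/2$ possible.*

*Proof.* Theorems 2.3 and 4.2 show that (i) implies (ii). If $b_0$ is flexible, apply Lemma 5.1 with $a\equiv b_0$ and $O=\Omega$. This gives parameters with $|a-b_0|=\varepsilon+O(\varepsilon^2)$ almost everywhere and $\|G_a-G_{b_0}\|\le C\varepsilon^3$. For an arbitrary law, take a fine laminate of $b_0\pm\varepsilon h$ with $|h|=1$. By (5.1), it has $\|G_a-G_{b_0}\|\le C\varepsilon^2$. □

The error $\varepsilon^3$ in Lemma 5.1 is smaller than the variance $\varepsilon^2$ that is gained. We can therefore iterate, as in the differential scheme for composites [17]. The outcome is local ill-posedness in the sense of [12].

**Theorem 5.3.** *Let $b$ be measurable, with values in a compact subset $K_0$ of the interior of the set of flexible values. For every sufficiently small $r>0$ there are parameters $a_\ell$, with values within distance $2r$ of $K_0$, such that*

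$$\tfrac12r|\Omega|^{1/2}\le\|a_\ell-b\|_{L^2}\le3r|\Omega|^{1/2},\qquad\|G_{a_\ell}-G_b\|\to0.$$

*Proof.* Let $K_1$ be a compact neighborhood of $K_0$ consisting of flexible values. Take $r$ so small that $C_1r\le1/2$ and $K_1$ contains the closed $2r$-neighborhood of $K_0$. Let $\varepsilon$ be small compared with $r$. Choose a piecewise constant $K_0$-valued $a^0$ with

$$\|a^0-b\|_{L^2}+\|G_{a^0}-G_b\|\le\varepsilon.$$

Given $a^k$, let $O_k=\{|a^k-a^0|<r\}$. If $|O_k|<|\Omega|/2$, stop. Otherwise apply Lemma 5.1 to $a^k$ and $O_k$. The resulting sequence satisfies

$$\lim_\ell\|a_\ell-a^0\|_{L^2}^2\ge\|a^k-a^0\|_{L^2}^2+\varepsilon^2(1-C_1r)|O_k|.$$

So we can choose a member $a^{k+1}$ of it with

$$\|a^{k+1}-a^0\|_{L^2}^2\ge\|a^k-a^0\|_{L^2}^2+\tfrac15\varepsilon^2|\Omega|,\qquad\|G_{a^{k+1}}-G_{a^k}\|\le2C_1\varepsilon^3.$$

Values change only on $O_k$, and by at most $2\varepsilon$. Hence $|a^k-a^0|\le2r$ at every stage, and the process stops after at most $20r^2/\varepsilon^2$ steps. The final parameter $a$ satisfies

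$$\tfrac12r^2|\Omega|\le\|a-a^0\|_{L^2}^2\le4r^2|\Omega|,\qquad\|G_a-G_b\|\le(1+40C_1r^2)\varepsilon.$$

Letting $\varepsilon\to0$ gives the required sequence. □

In particular, the identification of Young's modulus at $\nu=1/5$ is ill-posed on every nondegenerate interval, and so are the problems of Example 2.6(d).

## 6. Finite dimensional approximation

We return to the optimization problem of [13]. Assume that $\sigma$ is calibrated on $K$ and that $b\in A$ is smooth on $\bar\Omega$. Take $\omega_1$ and $N$ as in Theorem 4.2, with $\omega=\Omega$. Given data $z_j^\delta$, let $J$ be one of the functionals

$$\sum_{j\le N}\|G_af_j-z_j^\delta\|_{L^2}^2,\qquad\frac12\sum_{j\le N}T\big(\sigma(a),G_af_j-z_j^\delta,G_af_j-z_j^\delta\big).$$

Suppose that $\sum_j\|z_j^\delta-G_bf_j\|\le\delta$, in the norm of $L^2$ for the OLS and in that of $V$ for the MOLS. Put $J_\kappa(a)=J(a)+\kappa\|a\|_H^2$, where $H$ is a Hilbert space of parameters and $\kappa\ge0$.

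**Corollary 6.1.** *If $a_h,b_h\in A\cap H$ and $J_\kappa(a_h)\le J_\kappa(b_h)$, then*

$$\|\sigma(a_h)-\sigma(b)\|_{L^2(\omega_1)}^2\le C\big(\delta+\|\sigma(b_h)-\sigma(b)\|_{L^2(\Omega)}+\sqrt\kappa\,\|b_h\|_H\big),$$

*where $C$ is independent of $\delta$, $\kappa$, $a_h$ and $b_h$.*

*Proof.* For either functional,

$$\sum_j\|G_{a_h}f_j-G_bf_j\|_{L^2}\le\delta+CJ_\kappa(b_h)^{1/2}.$$

Since $EG_bf_j$ is bounded, $\|G_{b_h}f_j-G_bf_j\|_V\le C\|\sigma(b_h)-\sigma(b)\|_{L^2}$. Hence $J_\kappa(b_h)^{1/2}$ is bounded by the right side of the asserted estimate. Now apply Theorem 4.2. □

The corollary applies to a minimizer $a_h$ over any discrete set $A_h\subset A\cap H$, provided that the states are computed exactly. It requires no relation between the noise level, the parameter mesh and $\kappa$, and it allows $\kappa=0$.

## 7. Concluding remarks

We have answered the stability question of [13] in terms of the law. Near rigid values the inverse problem is stable without regularization, and on open sets of flexible values it is not.

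Several limitations should be kept in mind. The modulus of continuity must depend on the true parameter, because the set $\{G_a:a\in A\}$ is precompact while $\sigma(A)$ is not, unless $\sigma$ is constant on $K$. Our constants are not uniform in the incompressible limit. We do not claim that the contrast bounds of Example 2.6, or the exponents obtained up to the boundary and for rough parameters, are optimal. The realizability results of [18] indicate that some contrast bound is needed for Young's modulus. Finally, at values on the boundary of the rigid set we know that the exponent $1/2$ fails, but our results do not decide whether a weaker stability survives.

## References

[1] G. Alessandrini, *An identification problem for an elliptic equation in two variables*, Ann. Mat. Pura Appl. **145** (1986), 265–295.

[2] G. Alessandrini and A. Morassi, *Strong unique continuation for the Lamé system of elasticity*, Comm. Partial Differential Equations **26** (2001), 1787–1810.

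[3] G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, New York, 2002.

[4] H. Ammari, E. Bretin, P. Millien and L. Seppecher, *A direct linear inversion for discontinuous elastic parameters recovery from internal displacement information only*, arXiv:1806.03147.

[5] G. Bal, C. Bellis, S. Imperiale and F. Monard, *Reconstruction of constitutive parameters in isotropic linear elasticity from noisy full-field measurements*, Inverse Problems **30** (2014), 125004.

[6] G. Bal, F. Monard and G. Uhlmann, *Reconstruction of a fully anisotropic elasticity tensor from knowledge of displacement fields*, SIAM J. Appl. Math. **75** (2015), 2214–2231.

[7] A. Bonito, A. Cohen, R. DeVore, G. Petrova and G. Welper, *Diffusion coefficients estimation for elliptic partial differential equations*, SIAM J. Math. Anal. **49** (2017), 1570–1592.

[8] G. Di Fazio, E. Francini, F. Raciti and S. Vessella, *Stable determination of a Lamé coefficient by one internal measurement of displacement*, arXiv:1702.01775.

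[9] H. W. Engl, K. Kunisch and A. Neubauer, *Convergence rates for Tikhonov regularisation of non-linear ill-posed problems*, Inverse Problems **5** (1989), 523–540.

[10] M. S. Gockenbach and A. A. Khan, *An abstract framework for elliptic inverse problems: Part 1. An output least-squares approach*, Math. Mech. Solids **12** (2007), 259–276.

[11] Z. Hashin and S. Shtrikman, *A variational approach to the theory of the elastic behaviour of multiphase materials*, J. Mech. Phys. Solids **11** (1963), 127–140.

[12] B. Hofmann and O. Scherzer, *Local ill-posedness and source conditions of operator equations in Hilbert spaces*, Inverse Problems **14** (1998), 1189–1206.

[13] B. Jadamba, A. A. Khan, R. Kahler and M. Sama, *Elliptic inverse problems of identifying nonlinear parameters*, Pure Appl. Funct. Anal. **3** (2018), 309–326.

[14] H. Kang, E. Kim and G. W. Milton, *Sharp bounds on the volume fractions of two materials in a two-dimensional body from electrical boundary measurements: the translation method*, Calc. Var. Partial Differential Equations **45** (2012), 367–401.

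[15] I. Knowles, *Parameter identification for elliptic problems*, J. Comput. Appl. Math. **131** (2001), 175–194.

[16] P. D. Lax, *A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations*, Comm. Pure Appl. Math. **9** (1956), 747–766.

[17] G. W. Milton, *The Theory of Composites*, Cambridge University Press, Cambridge, 2002.

[18] G. W. Milton and A. V. Cherkaev, *Which elasticity tensors are realizable?*, J. Eng. Mater. Technol. **117** (1995), 483–493.

[19] F. Murat, *Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients*, Ann. Mat. Pura Appl. **112** (1977), 49–68.

[20] S. M. Robinson, *Stability theory for systems of inequalities. II. Differentiable nonlinear systems*, SIAM J. Numer. Anal. **13** (1976), 497–513.

[21] L. Tartar, *Estimations fines des coefficients homogénéisés*, in: Ennio De Giorgi Colloquium, Res. Notes in Math. 125, Pitman, Boston, 1985, 168–187.

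[22] L. Tartar, *H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations*, Proc. Roy. Soc. Edinburgh Sect. A **115** (1990), 193–230.

[23] A. Visintin, *Strong convergence results related to strict convexity*, Comm. Partial Differential Equations **9** (1984), 439–466.

[24] R. W. Zimmerman, *Behavior of the Poisson ratio of a two-phase composite material in the high-concentration limit*, Appl. Mech. Rev. **47** (1994), S38–S44.

[25] *Recognizing a prescribed constant elasticity tensor from boundary work and one volume integral*, preprint, arXiv:2612.34131.
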